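# A Short Regret Analysis of the Repeated Mediated Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the repeated mediated newsvendor problem, a platform posts unit prices to a stream of suppliers and retailers and tries to maximize a gain from trade that it never observes. Bolić, Cesari, Colomboni, and Paravalos showed that a two-phase optimistic algorithm has regret $\widetilde O(T^{2/3})$. We give a short, elementary proof of their theorem, with the same algorithm, parameters, and assumptions. Its core is a deterministic inequality obtained by looking at the last time each price is posted. This inequality removes the need for simultaneous confidence intervals, because the algorithm's running averages have to be controlled only at one price and only from below. With a smaller exploration bonus, the same proof gives regret $O(T^{2/3})$, which is optimal and closes the logarithmic gap in the original work.

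## 1 Introduction

The newsvendor problem [Arrow et al., 1951] describes a retailer who decides how much of a good to order at a given unit price. In the repeated mediated newsvendor problem (RMNP) of Bolić et al. [2025], that price is set by a platform that meets a new supplier and retailer in each round. Their main result (Theorem 3.3 there) bounds the regret of an explicit pricing algorithm by $\widetilde O(T^{2/3})$.

### 1.1 Motivations

The RMNP extends repeated bilateral trade to divisible goods, and its analysis is the natural starting point for other markets with variable quantities. The existing proof has several layers. It invokes an envelope theorem, couples the process to a table of samples, and defines four families of bad events. It then bounds every index from both sides at every time and splits the rounds according to sample counts. We show that these layers can be removed.

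### 1.2 Formal setting

We use the model of Bolić et al. [2025]. A cost is a number $c\in[0,1]$, and a utility is an upper semi-continuous function $u\colon[0,1]\to[0,1]$. Fix any selection $u^{\#}(p)\in\operatorname{argmax}_{q\in[0,1]}\big(u(q)-pq\big)$, and let $u^*(p)$ be the value of this maximum.

**Online learning protocol.** In round $t=1,2,\dots$:

1. A supplier with hidden cost $C_t$ and a retailer with hidden utility $U_t$ arrive.
2. The mediator posts a price $P_t\in[0,1]$.
3. The mediator observes the acceptance $S_t:=\mathbb I\{C_t\le P_t\}$ and the order $Q_t:=U_t^{\#}(P_t)$. The order is filled if $S_t=1$.

The gain from trade and the regret are
$$g(p,c,u):=\big((p-c)u^{\#}(p)+u^*(p)\big)\mathbb I\{c\le p\},$$
$$R_T:=\sup_{p\in[0,1]}\mathbb E\sum_{t=1}^T\big(g(p,C_t,U_t)-g(P_t,C_t,U_t)\big).$$
The measurability needed to define these expectations is understood.

**Assumption 1.1.** The pairs $(C_t,U_t)$ are independent copies of a pair $(C,U)$.

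**Assumption 1.2.** $C$ and $U$ are independent.

**Assumption 1.3.** The map $p\mapsto\mathbb P[C\le p]$ is $m$-Lipschitz.

**Assumption 1.4.** $\mathbb E[U^*(1)]=0$.

### 1.3 Overview of our results

1. We reprove Theorem 3.3 of Bolić et al. [2025], with an explicit bound of order $(m+\sqrt{\log T})\,T^{2/3}$ that holds at every horizon (Theorem 2.3(a)).
2. The same proof gives $R_T\le(m+9)\lceil T^{1/3}\rceil^2$ for a second tuning of their algorithm (Theorem 2.3(b)).
3. As a complement, we prove the matching lower bound directly, already for $m=1$ (Theorem 3.1).

The whole proof of the upper bounds is in Appendix A. Its only outside ingredients are the textbook inequalities of Hoeffding, Ville, and Doob, stated in Appendix C.

### 1.4 Techniques and challenges

**Adaptive sampling.** The usual analysis of an optimistic algorithm shows that every selected price is nearly optimal, and this requires accurate estimates at all prices. We compare totals instead. Up to a bonus, the index of a price is the average of certain proxy rewards collected there. The last time a price is posted, its index is at least the lowest value $Z$ ever taken by the index of a fixed comparator. Summing over prices gives, on every sample path,
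$$\text{total proxy reward}\ \ge\ (\text{number of adaptive rounds})\cdot Z-\text{total bonus}.$$
We then take expectations. A bad price may have a high average by luck, but that luck is already counted on the left, so it needs no tail bound.

**Unobserved gains.** A retailer facing price $p$ could always place the order that is optimal at $p'$. This observation traps the retailer's net gain between two Riemann sums of the demand. The algorithm estimates one of those sums, so no integral representation is needed.

### 1.5 Related work

The model, Algorithm 1 with its first tuning, and the factorization (1) below are due to Bolić et al. [2025]. Their analysis follows the upper confidence bound method [Auer et al., 2002].

The two-phase design and the proxy rewards come from the Scouting Bandits algorithm for bilateral trade [Cesa-Bianchi et al., 2021, 2024], which attains $O(T^{2/3})$ regret for an indivisible good. Bachoc et al. [2026] extend it to fairness objectives. The 2024 and 2026 analyses pass the proxy rewards to a separate bandit algorithm and invoke its regret theorem. Our proof treats Algorithm 1 itself and imports no bandit theorem.

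Our tools also have precedents. The running minimum of an index appears in the prevailing-charge proof of the Gittins index theorem [Weber, 1992], whose accounting resembles ours. The minimum index of the best arm is used in the analysis of MOSS [Audibert and Bubeck, 2009]. Our second tuning is a form of regularized greedy play; see Zhou et al. [2026] for recent work on such policies. Comparing optimal choices at two prices is the classical incentive argument of Myerson [1981], and it replaces the appeal to Milgrom and Segal [2002]. The line-crossing inequality (5) is standard [Howard et al., 2020]. Our lower bound uses the revealing-action idea of Cesa-Bianchi et al. [2021], for which Bachoc et al. [2026] also give a relative-entropy argument.

## 2 A short no-regret analysis for RMNP

We first recall the algorithm. Let $K:=\lceil T^{1/3}\rceil$ and $p_j:=j/K$ for $0\le j\le K$. Below, $j$ and $k$ range over $\{0,\dots,K-1\}$.

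Let $N_j(t)$ be the number of rounds $s\le t$ in which $p_j$ is posted. Let $A_j(t)$ and $B_j(t)$ be the sums of $Q_s$ and of $S_s$ over those rounds.

**Algorithm 1** [Bolić et al., 2025]

*Input:* horizon $T$, a constant $\zeta\ge0$, and a bonus function $\xi\ge0$.

1. In rounds $1,\dots,K^2$, cycle through $p_0,\dots,p_{K-1}$. Then set
$$F_j:=\frac1{K^2}\sum_{i=j}^{K-1}A_i(K^2),\qquad G_j:=\frac1{K^2}\sum_{i=0}^{j-1}B_i(K^2).$$
2. In each round $t>K^2$, post a price $p_j$ that maximizes $\hat g_{t-1}(j)$, where
$$\hat g_t(j):=\hat a_j(t)(G_j+\zeta)+\hat b_j(t)(F_j+\zeta),$$
$$\hat a_j(t):=\frac{A_j(t)}{N_j(t)}+\xi\big(N_j(t)\big),\qquad \hat b_j(t):=\frac{B_j(t)}{N_j(t)}+\xi\big(N_j(t)\big).$$

With $L:=\ln(8KT^2)$, we consider two tunings:
$$\text{(a)}\quad \zeta=\frac{1+\sqrt{2\ln(8KT)}}{K},\quad \xi(n)=\sqrt{\frac{2L}{n}};\qquad\qquad\text{(b)}\quad\zeta=0,\quad \xi(n)=\frac Kn.$$
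Tuning (a) is that of the original theorem, whose confidence parameter is $\delta=1/T$. Our $F_j$ is the one used in the original proof. The original pseudocode starts this sum at $j-1$, and Remark A.4 covers that version too.

Define the expected responses and net gains
$$a(p):=\mathbb E[U^{\#}(p)],\quad b(p):=\mathbb P[C\le p],\quad \varphi(p):=\mathbb E[U^*(p)],\quad \psi(p):=\mathbb E[(p-C)^+],$$
and write $a_i:=a(p_i)$ and $b_i:=b(p_i)$. By Assumption 1.2, the expected gain from trade factors as
$$f(p):=\mathbb E[g(p,C,U)]=a(p)\psi(p)+b(p)\varphi(p).\tag{1}$$
Its first-phase counterpart is $H_j:=a_jG_j+b_jF_j$.

In the next two lemmas, Assumptions 1.1–1.4 are in force and $T>K^2$. The first compares $H$ with $f$.

**Lemma 2.1.** *If $p\in[p_k,p_{k+1}]$, then $\mathbb E[H_k]\ge f(p)-(m+2)/K$. Moreover, $\mathbb E\big[\max_j\big(H_j-f(p_j)\big)\big]\le3/K$.*

*Proof sketch (full proof in Appendix A).* The means of $F_j$ and $G_j$ are Riemann sums within $1/K$ of $\varphi(p_j)$ and $\psi(p_j)$. Their fluctuations are partial sums of independent variables, so Doob's inequality applies. □

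The second shows that, at one fixed price, $\hat a$ and $\hat b$ do not fall far below their targets.

**Lemma 2.2.** *For each $k$ and either tuning, the shortfall*
$$W_k:=\max_{K^2\le t<T}\max\big\{0,\ a_k-\hat a_k(t),\ b_k-\hat b_k(t)\big\}$$
*satisfies $\mathbb E[W_k]\le1/K$.*

*Proof sketch (full proof in Appendix A).* A shortfall forces a martingale to cross a line, and Ville's inequality bounds the probability of this. □

**Theorem 2.3.** *Under Assumptions 1.1–1.4, for every $T\ge1$, Algorithm 1 satisfies*

- *with tuning (a), $R_T\le\big(m+10+8\sqrt{2L}\big)K^2=\widetilde O(T^{2/3})$;*
- *with tuning (b), $R_T\le(m+9)K^2=O(T^{2/3})$.*

*Proof sketch (full proof in Appendix A).* Fix a comparator $p\in[p_k,p_{k+1}]$, and let $Z$ be the lowest value of the index of $p_k$. Credit a round in which $p_j$ is posted with the proxy reward $Q_tG_j+S_tF_j$.

**Step 1. Looking at last visits.** The proxy rewards add up to at least $(T-K^2)Z$, minus the bonuses.

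**Step 2. The comparator's index.** The two lemmas give $\mathbb E[Z]\ge f(p)-(m+3)/K$.

**Step 3. From proxy rewards to gains.** In the second phase, the expected proxy reward exceeds the expected gain by at most $3/K$ per round.

**Putting everything together.** Take expectations in Step 1 and use $T\le K^3$. □

## 3 Optimality of Algorithm 1

Bolić et al. [2025] derive an $\Omega(T^{2/3})$ lower bound from a result on bilateral trade with density bound $m\ge24$. The following direct version, together with Theorem 2.3(b), shows that the minimax regret is $\Theta(T^{2/3})$ for every fixed $m\ge1$.

**Theorem 3.1.** *For every $T\ge1$ and every possibly randomized algorithm, some instance satisfying Assumptions 1.1–1.4 with $m=1$ has $R_T\ge T^{2/3}/480$.*

*Proof sketch (full proof in Appendix B).* Take a uniform cost and three retailer types. Moving mass of order $T^{-1/3}$ between the two highest types changes the best price. Only prices with constant regret can detect the move. □

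## 4 Conclusions, limitations, and future directions

The regret bound for the RMNP follows from one pathwise inequality and two short estimates, and the logarithmic factor disappears with a smaller bonus. Like the original theorem, our bounds concern expected regret at a known horizon. We have not optimized the dependence on $m$. Since Step 1 makes no probabilistic assumption, it may also be useful when the market changes over time.

## A Missing details for Section 2

Since $0\le u(0)\le u^*(p)\le1$ and $0\le g(p,c,u)\le u(u^{\#}(p))\le1$, the functions $a,b,\varphi,\psi,f$ take values in $[0,1]$. Each price is posted $K$ times in the first phase, so $F_j,G_j\ge0$ and $F_j+G_j\le1$.

Write $P_t=p_{I_t}$, and let $\mathbb E_t$ denote expectation given the first $t-1$ rounds and $P_t$. By Assumption 1.1,
$$\mathbb E_t[Q_t]=a_{I_t},\qquad\mathbb E_t[S_t]=b_{I_t},\qquad\mathbb E_t[g(P_t,C_t,U_t)]=f(P_t).\tag{2}$$

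**Lemma A.1 (Lemma 2.1, restated).** *If $p\in[p_k,p_{k+1}]$, then $\mathbb E[H_k]\ge f(p)-(m+2)/K$. Moreover, $\mathbb E[\max_j(H_j-f(p_j))]\le3/K$.*

*Proof.* At price $p$, either party could respond as it does at price $p'$. Hence
$$u^*(p)\ge u^*(p')+(p'-p)u^{\#}(p'),\qquad (p-c)^+\ge(p'-c)^+-(p'-p)\mathbb I\{c\le p'\}.$$
Taking expectations, and also exchanging $p$ and $p'$, we get
$$\begin{aligned}(p'-p)\,a(p')&\le\varphi(p)-\varphi(p')\le(p'-p)\,a(p),\\ (p'-p)\,b(p)&\le\psi(p')-\psi(p)\le(p'-p)\,b(p').\end{aligned}\tag{3}$$
In particular, $a$ and $\varphi$ are non-increasing. Sum (3) over consecutive grid points, using $\varphi(1)=0$ (Assumption 1.4) and $\psi(0)=0$. Since $\mathbb E[F_j]=\frac1K\sum_{i=j}^{K-1}a_i$ and $\mathbb E[G_j]=\frac1K\sum_{i=0}^{j-1}b_i$, this gives
$$\mathbb E[F_j]-\tfrac1K\le\varphi(p_j)\le\mathbb E[F_j],\qquad\mathbb E[G_j]\le\psi(p_j)\le\mathbb E[G_j]+\tfrac1K.\tag{4}$$

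For $p\in[p_k,p_{k+1}]$, we have $\psi(p)\le\psi(p_k)+1/K$ by (3), and $b(p)\le b_k+m/K$ by Assumption 1.3. So (1) and (4) yield the first claim:
$$f(p)\le a_k\big(\mathbb E[G_k]+\tfrac2K\big)+\big(b_k+\tfrac mK\big)\mathbb E[F_k]\le\mathbb E[H_k]+\tfrac{m+2}K.$$

They also yield
$$H_j-f(p_j)\le\tfrac1K+\big|F_j-\mathbb E[F_j]\big|+\big|G_j-\mathbb E[G_j]\big|.$$
In decreasing order of $j$, the $F_j$ are the partial sums of the $K$ independent variables $A_i(K^2)/K^2$, each of variance at most $1/(4K^3)$. Doob's inequality gives $\mathbb E[\max_j|F_j-\mathbb E[F_j]|]\le1/K$. The same argument applies to the $G_j$ in increasing order, and the second claim follows. □

**Lemma A.2 (Lemma 2.2, restated).** *For each $k$ and either tuning, $\mathbb E[W_k]\le1/K$.*

*Proof.* For $y>0$, let $D_t:=(a_k-y)N_k(t)-A_k(t)$. The process $e^{8yD_t}$ starts at $1$ and changes only when $I_t=k$. It is then multiplied by $e^{8y(a_k-Q_t)-8y^2}$, whose conditional mean is at most $1$ by (2) and Hoeffding's lemma. By Ville's inequality, for all $x>0$,
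$$\mathbb P\big[\exists t\le T:\ (a_k-y)N_k(t)-A_k(t)\ge x\big]\le e^{-8xy}.\tag{5}$$
The same holds with $b_k,B_k$ in place of $a_k,A_k$.

Under tuning (a), $W_k>0$ implies one of these two events with $y=\xi(n)/2$ and $x=ny$, for some $1\le n\le T$. Since $8xy=4L$ and $W_k\le1$, we get $\mathbb E[W_k]\le2Te^{-4L}\le1/K$.

Under tuning (b), $W_k>y$ implies one of them with $x=K$. Hence $\mathbb E[W_k]\le\int_0^\infty2e^{-8Ky}\,\mathrm dy\le1/K$. □

**Theorem A.3 (Theorem 2.3, restated).** *Under Assumptions 1.1–1.4, Algorithm 1 has $R_T\le(m+10+8\sqrt{2L})K^2$ with tuning (a), and $R_T\le(m+9)K^2$ with tuning (b).*

*Proof.* Since $R_T\le T$, we may assume $K^2<T\le K^3$, so that $K\ge2$. Fix $p\in[0,1]$ and choose $k$ with $p\in[p_k,p_{k+1}]$. Define
$$Z:=\min_{K^2\le t<T}\hat g_t(k)\ge0,\qquad Y_t:=Q_tG_{I_t}+S_tF_{I_t}\in[0,1]\quad(1\le t\le T).$$

**Step 1. Looking at last visits.** Let $J:=\{I_t:K^2<t\le T\}$, and put $n_j:=N_j(T)-1$ for $j\in J$. Every price was posted in the first phase, so $n_j$ is at least the number of second-phase visits to $p_j$. Thus
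$$T-K^2\le\sum_{j\in J}n_j\le T.$$

Fix $j\in J$, and let $t+1\le T$ be the last round in which $p_j$ is posted. Then $N_j(t)=n_j$, and the selection rule gives $Z\le\hat g_t(k)\le\hat g_t(j)$. Multiplying by $n_j$ and expanding,
$$\begin{aligned}n_jZ&\le A_j(t)G_j+B_j(t)F_j+\zeta\big(A_j(t)+B_j(t)\big)+(F_j+G_j+2\zeta)\,n_j\xi(n_j)\\&\le\sum_{s\le T:\,I_s=j}Y_s+2\zeta n_j+(1+2\zeta)\,n_j\xi(n_j).\end{aligned}$$
Summing over $j\in J$, we obtain on every sample path
$$(T-K^2)Z\le\sum_{t=1}^TY_t+2\zeta T+(1+2\zeta)\,\Xi,\qquad\text{where }\ \Xi:=\sum_{j\in J}n_j\xi(n_j).\tag{6}$$

**Step 2. The comparator's index.** Dropping $\zeta$ from the index gives
$$Z\ge(a_k-W_k)G_k+(b_k-W_k)F_k\ge H_k-W_k.$$
By the two lemmas, $\mathbb E[Z]\ge f(p)-(m+3)/K$.

**Step 3. From proxy rewards to gains.** For $t>K^2$, all $F_j$ and $G_j$ are determined by the past, so (2) gives $\mathbb E_t[Y_t]=H_{I_t}$. By Lemma A.1, $\mathbb E[Y_t]\le\mathbb E[f(P_t)]+3/K$. Using $Y_t\le1$ in the first phase,
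$$\sum_{t=1}^T\mathbb E[Y_t]\le K^2+\sum_{t=1}^T\mathbb E[f(P_t)]+\frac{3T}K.$$

**Putting everything together.** Take expectations in (6) and insert Steps 2 and 3. Since $f(p)\le1$ and $T/K\le K^2$,
$$Tf(p)-\sum_{t=1}^T\mathbb E[f(P_t)]\le(m+8)K^2+2\zeta T+(1+2\zeta)\,\mathbb E[\Xi].\tag{7}$$
By (2), the supremum of the left side over $p$ is $R_T$.

Under tuning (a), the Cauchy–Schwarz inequality gives $\Xi\le\sqrt{2LKT}\le\sqrt{2L}\,K^2$. Also $\zeta T\le(1+\sqrt{2L})K^2$. Finally $\zeta\le5/2$, because $8KT\le8K^4\le e^{2K^2}$ for $K\ge2$. So the right side of (7) is at most $(m+10+8\sqrt{2L})K^2$.

Under tuning (b), $\zeta=0$ and $\Xi=K|J|\le K^2$, so it is at most $(m+9)K^2$. □

**Remark A.4.** Starting the sum in $F_j$ at $j-1$ (with $A_{-1}:=0$) adds a number in $[0,1/K]$ to the factor $F_j+\zeta$ in the index. Keep our definitions of $F_j$, $H_j$, and $Y_t$. Then the lemmas and Steps 2 and 3 are unchanged, and Step 1 holds with $\zeta+1/K$ in place of $\zeta$. Hence (7) gives the same rates.

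## B Missing details for Section 3

**Theorem B.1 (Theorem 3.1, restated).** *For every $T\ge1$, every algorithm has $R_T\ge T^{2/3}/480$ on some instance satisfying Assumptions 1.1–1.4 with $m=1$.*

*Proof.* Let $\varepsilon:=T^{-1/3}/20$ and $\theta\in\{-\varepsilon,\varepsilon\}$. Let $C$ be uniform on $[0,1]$, and let $U(q):=V\,\mathbb I\{q=1\}$. Here $V$ is independent of $C$ and equals $\frac13,\frac23,1$ with probabilities $\frac23,\ \frac16-\theta,\ \frac16+\theta$. Independent copies of $(C,U)$ satisfy all four assumptions with $m=1$.

The retailer orders $1$ if $p<V$, orders $0$ if $p>V$, and orders one of these two quantities if $p=V$. For $i\in\{1,2,3\}$, say that $p$ has *class $i$* if the types that buy at $p$ are exactly those with $V\ge i/3$. If nobody buys, then $f(p)=0$, and we put $p$ in class 3.

Class $i$ contains $\big(\frac{i-1}3,\frac i3\big)$ and is contained in $\big[0,\frac i3\big]$. At a class-$i$ price where some type buys,
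$$f(p)=\mathbb E\big[(pV-p^2/2)\,\mathbb I\{V\ge i/3\}\big].$$
This expression increases on $[0,i/3]$. Therefore the suprema of $18f$ over the three classes are
$$2+2\theta,\qquad2+4\theta,\qquad\tfrac32+9\theta.$$
Let $M_i$ count the rounds with a class-$i$ price, and use $\pm$ for the sign of $\theta$. Since $\varepsilon\le1/20$,
$$18R_T^+\ge2\varepsilon\,\mathbb E_+[M_1]+\tfrac14\mathbb E_+[M_3],\qquad18R_T^-\ge2\varepsilon\big(T-\mathbb E_-[M_1]\big).$$
If $\mathbb E_+[M_3]\ge T^{2/3}$, we are done, so suppose otherwise.

The law of the feedback depends on $\theta$ only in class 3, through an order with law $\mathrm{Bernoulli}(\frac16+\theta)$ that is independent of the acceptance. By the chain rule, the laws $\mathbb P_\pm$ of the observed history satisfy
$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le\frac{4\varepsilon^2\,\mathbb E_+[M_3]}{(\frac16-\varepsilon)(\frac56+\varepsilon)}\le40\varepsilon^2T^{2/3}=\frac1{10}.$$
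Pinsker's inequality gives $\mathbb E_-[M_1]-\mathbb E_+[M_1]\le T/4$. Hence $18(R_T^++R_T^-)\ge\frac32\varepsilon T$, and one of the two regrets is at least $T^{2/3}/480$. □

## C Other results

Appendix A uses three classical inequalities.

- **Hoeffding's lemma.** If $X\in[0,1]$ and $\lambda\in\mathbb R$, then $\mathbb E\big[e^{\lambda(X-\mathbb E[X])}\big]\le e^{\lambda^2/8}$.
- **Ville's inequality.** If $(X_t)$ is a non-negative supermartingale with $X_0=1$, then $\mathbb P[\exists t:X_t\ge z]\le1/z$ for all $z>0$.
- **Doob's inequality.** If $X_1,\dots,X_n$ are independent, centered, and square-integrable, then $\mathbb E\big[\max_{l\le n}|X_1+\dots+X_l|\big]\le2\big(\sum_i\operatorname{Var}X_i\big)^{1/2}$.

Appendix B uses three standard facts about relative entropy (for background, see Lattimore and Szepesvári [2020, Chapters 14 and 15]).

- **Chain rule.** If one algorithm is run in two i.i.d. environments with feedback laws $\nu_p^\pm$ at price $p$, then $\mathrm{KL}(\mathbb P_+,\mathbb P_-)=\mathbb E_+\sum_{t\le T}\mathrm{KL}(\nu^+_{P_t},\nu^-_{P_t})$.
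- **Bernoulli laws.** For $x,y\in(0,1)$, $\mathrm{KL}\big(\mathrm{Bernoulli}(x),\mathrm{Bernoulli}(y)\big)\le(x-y)^2/\big(y(1-y)\big)$.
- **Pinsker's inequality.** If $X\in[0,1]$, then $\big|\mathbb E_+[X]-\mathbb E_-[X]\big|\le\sqrt{\mathrm{KL}(\mathbb P_+,\mathbb P_-)/2}$.
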